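\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ev}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Epoch-wise Double Descent:\\ How Deep Can the Second Descent Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heckel and Yilmaz explain epoch-wise double descent as a superposition of bias-variance tradeoffs, through a risk expression for linear regression and a risk bound for two-layer networks. We determine exactly how large a second descent each of the two can produce. For linear regression with small stepsizes, the excess risk can fall after an increase by at most the fraction $(\rho/(\rho+2))^2$, where $\rho$ is the spread of the true coefficients relative to the square roots of their stepsizes. This is sharp for every coefficient vector. In particular, differences in feature scales alone, however extreme, give a second descent of at most $1/9$. The same law governs the true expected risk with $n\gg\rho d$ examples in $d$ dimensions, and this sample size is optimal up to a constant: below it, the risk can rise and then fall to zero. For two-layer networks, the risk bound can fall after an increase by at most the fraction $1-2/\sqrt5\approx10.6\%$ in the small-stepsize limit, for all data and initialization scales. This is again sharp. Thus a weighted sum of training error and distance from initialization cannot describe a pronounced double descent in the kernel regime.
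\end{abstract}

\section{Introduction}

The test error of a model trained with gradient descent can fall, rise, and fall again~\cite{Nak20}. Heckel and Yilmaz~\cite{HY21} proposed a simple mechanism for this epoch-wise double descent. Each part of a model contributes a U-shaped curve to the risk, and U-shaped curves with minima at different times can add up to a curve with two descents. They support this with two theorems. The first approximates the risk of linear least squares by a sum of U-shaped curves, one per feature, and attributes double descent to differently scaled features. The second bounds the risk of a wide two-layer network by a similar superposition.

These results leave open how much the mechanism can explain. The quantity that matters for early stopping is the amount by which the risk can still fall once it has gone up. For a nonnegative sequence $r(0),r(1),\ldots$, we therefore define the \emph{depth of the second descent} as
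\[
\depth(r)=\sup\Big\{1-\frac{r(t_3)}{r(t_2)}\;:\; t_1<t_2\le t_3,\ \ r(t_1)\le r(t_2),\ \ r(t_2)>0\Big\},
\]
with $\sup\emptyset=0$. A U-shaped curve has depth zero, and a curve that rises and later tends to zero has depth one. The definition also accounts for third and later descents. Adding a positive constant to $r$, such as the noise variance, cannot increase the depth.

A sum of two arbitrary U-shaped curves can have depth arbitrarily close to one. We show that the curves generated by gradient descent are much more constrained, and we find the largest possible depth for both theorems of~\cite{HY21}.

\subsection{Contributions}

We describe the results here in the limit of small stepsizes. The theorems give the exact dependence on the stepsize.
\begin{itemize}
\item First, for linear regression with coefficients $\theta_i^*$ and per-feature stepsizes $\eta_i$, we show that the largest depth of the risk expression of~\cite{HY21}, over all feature scales and noise levels, is
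\[
\Big(\frac{\rho}{\rho+2}\Big)^2,\qquad\text{where}\quad
\rho=\frac{\max_i|\theta_i^*|/\sqrt{\eta_i}}{\min_i|\theta_i^*|/\sqrt{\eta_i}}.
\]
Two features suffice to approach this value, and more features do not increase it. A deep second descent thus requires a mismatch between stepsizes and coefficients.

\item Second, we prove that the law carries over to the true expected risk when $n\gg\rho d$, uniformly over the feature scales. For $n\le\rho d/72$ we construct a noiseless problem with depth one. A second descent deeper than any superposition allows can therefore occur far from the interpolation threshold, and $n\asymp\rho d$ is where this begins.

\item Third, we show that the largest depth of the two-layer risk bound of~\cite{HY21} is $1-2/\sqrt5$. The upper bound holds for every Gram matrix and every weighting of the two terms in the risk bound. It is approached by the ReLU network on iid data.
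\end{itemize}

\subsection{Related works}

The closest work is~\cite{HY21}, from which we take both models and the idea of combining a fast and a slow component. Later work computed risk curves in high-dimensional limits~\cite{BM21,BM22,Pez22} and gave necessary conditions for double descent in two-layer linear networks~\cite{OL24}. Stephenson and Lee~\cite{SL21} obtain double descent for an isotropic target by confining the noise to the large eigenvalues, and note its absence in earlier analyses with white noise. Amari et al.~\cite{Ama21} observe numerically that an anisotropic target can make the bias non-monotone near the interpolation threshold. These works identify the alignment of signal, noise and features as a cause of double descent. We are not aware of an earlier sharp bound on its size.

The spectral formula for the risk under an isotropic prior is standard~\cite{AKT19,SLR24}, and Ali et al.~\cite{AKT19} use termwise inequalities for it to compare gradient flow with ridge regression. Our proof of the first result is also termwise. Recent instance-wise bounds~\cite{Wu25,Kim26} determine the risk of gradient descent up to constant factors in wide regimes. Such bounds do not determine the sign of a one-step change in the risk, which is what we need to control.

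The two-layer bound of~\cite{HY21} is an early-stopping version of the bound of Arora et al.~\cite{Aro19}. Nagarajan and Kolter~\cite{NK19} exhibit limitations of norm-based bounds as functions of the sample size. The limitation shown here concerns their shape as functions of time, and holds on every dataset.

\section{The second descent in linear least squares}

\subsection{Data model and risk}

We use the model of~\cite{HY21}. Labels are $y=\ip{x}{\theta^*}+z$, with features $x\sim\mathcal N(0,\diag(\sigma_1^2,\ldots,\sigma_d^2))$ and independent noise $z\sim\mathcal N(0,\sigma^2)$. We assume that $d\ge2$ and that all $\sigma_i$ and $\theta_i^*$ are nonzero. The excess risk of an estimate $\theta$ is $\sum_i\sigma_i^2(\theta_i-\theta_i^*)^2$.

Let $X\in\R^{n\times d}$ and $\mathbf y\in\R^n$ contain $n$ iid examples, scaled by $1/\sqrt n$. Gradient descent with stepsizes $\eta_1,\ldots,\eta_d>0$ is
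\[
\theta^0=0,\qquad \theta^{t+1}=\theta^t-\diag(\eta)X^T(X\theta^t-\mathbf y).
\]
We abbreviate
\[
\lambda_i=\eta_i\sigma_i^2,\qquad k_i=\frac{(\theta_i^*)^2}{\eta_i},\qquad \mu=\frac{\sigma^2}{n},\qquad \rho^2=\frac{\max_ik_i}{\min_ik_i},
\]
and call $\rho\ge1$ the \emph{mismatch}. It does not involve the feature scales $\sigma_i$. With a common stepsize, it is the ratio of the largest to the smallest coefficient magnitude.

\subsection{Depth of a superposition of bias-variance tradeoffs}

The risk expression of~\cite{HY21}, without the constant $\sigma^2$, is
\begin{equation}\label{eq:rbar}
\bar r(t)=\sum_{i=1}^dU_i(t),\qquad U_i(t)=\lambda_ik_i(1-\lambda_i)^{2t}+\mu\big(1-(1-\lambda_i)^t\big)^2 .
\end{equation}
It is stated there for $\lambda_i\le1$. For $h\in(0,1]$, define
\[
b=\sqrt{4-2h},\qquad D(\rho,h)=\Big(\frac{\rho}{\rho+b}\Big)^2 .
\]

\begin{theorem}\label{thm:expr}
Fix $n$, the coefficients $\theta^*$, the stepsizes $\eta_i$, and $h\in(0,1]$. Then
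\[
\sup\,\depth(\bar r)=D(\rho,h),
\]
where the supremum is over all noise levels and all feature scales with $\eta_i\sigma_i^2\le h$.
\end{theorem}

With a common stepsize and coefficients of equal magnitude, the largest depth tends to $1/9$ as $h\to0$, and equals $3-2\sqrt2\approx0.17$ for $h=1$. For small stepsizes, a second descent that halves the excess risk requires a mismatch of about $4.8$. For large $\rho$, the excess risk can fall by a factor of $(1-D)^{-1}\approx\rho/(2b)$ and no more.

\paragraph{Intuition for the formula:}
Consider small stepsizes, a fast feature with $k_1=1$, and a slow feature with $k_2=\rho^2$. The curve $U_1$ levels off at $\mu$, and its upward slope never exceeds about $\mu^2/2$. Meanwhile the slow feature still has its initial bias $\beta=\lambda_2\rho^2$, which decays with slope $2\lambda_2\beta=2\beta^2/\rho^2$. So the sum can rise only if $\beta\le\rho\mu/2$: an increase of the risk shows that little learnable signal is left. The minimum of $U_2$ is $\beta\mu/(\beta+\mu)$. At best, the sum therefore falls from $\mu(1+\rho/2)$ to $\mu(1+\rho/(\rho+2))$, which gives the formula. In these extremal examples the rise itself is small. The upper bound applies to rises of any size.

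\subsection{Depth of the true risk}

The expression~\eqref{eq:rbar} ignores the fluctuations of the sample covariance. We next determine when they can produce a deeper second descent. Let
\[
W=\diag(\sigma_i)^{-1}X^TX\diag(\sigma_i)^{-1},\qquad \ev=\{\|W-I\|\le\epsilon\},\qquad 7\sqrt{d/n}\le\epsilon\le1/10 .
\]
The event $\ev$ has probability at least $1-2e^{-2d}$ (see Appendix~\ref{app:true}). Let $r(t)$ be the expected excess risk of $\theta^t$ given $\ev$. Some conditioning is needed, because gradient descent with fixed stepsizes diverges with positive probability on Gaussian data.

\begin{theorem}\label{thm:true}
Fix $\theta^*$, the stepsizes, and $h\in(0,1]$. Call the feature scales admissible if $(1+\epsilon)\eta_i\sigma_i^2\le h$ for all $i$.
\begin{enumerate}
\item[i)] For all admissible scales and all noise levels,
\[
1-\depth(r)\ \ge\ \big(1-D(\rho,h)\big)\big(1-15\epsilon-6\rho\epsilon^2\big).
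\]
\item[ii)] With $\epsilon=7\sqrt{d/n}$, the supremum of $\depth(r)$ over admissible scales and noise levels tends to $D(\rho,h)$ as $n\to\infty$.
\item[iii)] Suppose that half of the $k_i$ equal $\min_ik_i$, the other half equal $\max_ik_i$, and $n\le\rho d/72$. Then there are admissible scales such that, with $\sigma=0$, the risk $r$ falls, rises, and converges to zero. In particular, $\depth(r)=1$.
\end{enumerate}
\end{theorem}

With $\epsilon=7\sqrt{d/n}$, the relative error in i) is $O(\sqrt{d/n}+\rho d/n)$. Unlike the approximation error in~\cite[Theorem~1]{HY21}, it does not depend on the ratio of the feature scales. By iii), the condition $n\gg\rho d$ cannot be weakened: the largest factor by which the risk can fall after a rise changes from $O(\rho)$ to infinity at $n\asymp\rho d$. In the example, the large coefficients of the slow features act as label noise for the fast features, and this noise disappears once the slow features are learned.

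\paragraph{Eliminating double descent without knowing the scales:}
The stepsizes in~\cite[Proposition~1]{HY21} align the minima of the curves $U_i$, and depend on the feature scales and the noise level. For ridge regression, penalties proportional to $(\theta_i^*)^{-2}$ align the minima for all scales simultaneously~\cite{YH22}; see also~\cite{WX20}. Theorem~\ref{thm:expr} shows that early stopping has no such rule. Every choice of stepsizes leaves a worst-case depth of at least $D(1,h)>1/9$, and only $\eta_i\propto(\theta_i^*)^2$ attains this value. For that choice, the guarantee needs no assumption on the sample size.

\begin{proposition}\label{prop:matched}
Let $\rho=1$ and $h\in(0,1]$. For all $n$, $d$, feature scales and noise levels, the expected excess risk given the event $\|X\diag(\eta)^{1/2}\|^2\le h$ has depth at most $D(1,h)$.
\end{proposition}

\section{The second descent in the risk bound for two-layer networks}

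\paragraph{Network model and risk bound:}
The network in~\cite{HY21} has one wide hidden layer of ReLUs, and its two layers are initialized at scales $\omega$ and $\nu$. For unit-norm inputs $x_1,\ldots,x_n$ with pairwise angles $\phi_{ij}$, training is governed by the Gram matrix $\Sigma=\nu^2K_1+\omega^2K_2$, where
\[
[K_1]_{ij}=\frac{(\pi-\phi_{ij})\cos\phi_{ij}}{2\pi},\qquad [K_2]_{ij}=[K_1]_{ij}+\frac{\sin\phi_{ij}}{2\pi}.
\]
In this section $\Sigma=\sum_i\sigma_i^2u_iu_i^T$ is the eigendecomposition, $\mathbf y\in[-1,1]^n$ is the unscaled label vector, and $\eta$ is the stepsize. Up to a remainder that does not depend on $t$, the risk bound in~\cite[Theorem~2]{HY21} is $B(t)+V(t)$, with
\begin{equation}\label{eq:BV}
B(t)^2=\frac1n\sum_{i=1}^n\ip{u_i}{\mathbf y}^2(1-\eta\sigma_i^2)^{2t},\qquad
V(t)^2=\frac1n\sum_{i=1}^n\ip{u_i}{\mathbf y}^2\frac{(1-(1-\eta\sigma_i^2)^t)^2}{\sigma_i^2}.
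\end{equation}
For the linearized network, $B$ is the root mean squared training error and $\sqrt n\,V$ is the distance from initialization.

The bound is stated for $\nu+\omega\le1$ and $\nu\omega\le\lambda_{\min}(\Sigma)/\sqrt{32\log(2n/\delta)}$, where $\delta$ is a fixed failure probability. Its proof uses a stepsize $\eta\le1/(100n(\omega+\nu)^2)$. Since $\tr\Sigma=n(\nu^2+\omega^2)/2$, such a stepsize obeys $\eta\|\Sigma\|\le1/200$, which is within the range of our next result.

\subsection{Depth of the risk bound}

\begin{theorem}\label{thm:net}
Let $0<h\le1/20$ and $\gamma=\sqrt{1+1/(4-2h)}$.
\begin{enumerate}
\item[i)] Let $\Sigma$ be any positive definite matrix with $\eta\|\Sigma\|\le h$, let $\mathbf y\ne0$, and let $\Phi\colon[0,\infty)^2\to[0,\infty)$ be convex, positively homogeneous, and nondecreasing in each argument. Then
\[
\depth\big(\Phi(B,V)\big)\le1-1/\gamma .
\]
\item[ii)] For every $\zeta>0$ there are a sample size, a data distribution, initialization scales and a stepsize such that, with probability at least $1-\zeta$ over the iid training set, the ReLU Gram matrix satisfies $\eta\|\Sigma\|\le h$, the above conditions on $\nu,\omega$ hold, and
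\[
\depth(B+V)\ge1-1/\gamma-\zeta .
\]
\end{enumerate}
\end{theorem}

The value $1-1/\gamma$ is below $11\%$ for all $h\le1/20$, and tends to $1-2/\sqrt5$ as $h\to0$. So the risk bound can have a second descent, as suggested in~\cite{HY21}, but only a shallow one.

The theorem is a statement about the bound, and does not restrict the true risk of the network. If the true risk falls by a large factor after a time at which the bound has risen, then the bound cannot follow it. Sharper constants in front of $B$ and $V$ do not help, because $\Phi$ is arbitrary. Neither does replacing $\eta\Sigma$ by the matrix $\eta_1\nu^2K_1+\eta_2\omega^2K_2$ that corresponds to layer-wise stepsizes, or by the tangent kernel of a deeper network, because $\Sigma$ is arbitrary.

\paragraph{Intuition for the theorem:}
In~\eqref{eq:BV}, the $i$-th bias term and the $i$-th variance term carry the same weight $\ip{u_i}{\mathbf y}^2$. The bound does not distinguish directions that carry signal from directions that carry noise, so it always behaves like a linear problem with mismatch $\rho=1$. Geometrically, once $B+V$ rises, the component of the gradient of $B$ orthogonal to the current displacement is at most about half as long as the gradient of $V$. The constant $\sqrt{1+1/4}$ then comes from the Pythagorean theorem.

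\begin{thebibliography}{Nak+20}
\small
\bibitem[AKT19]{AKT19} A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares. AISTATS, 2019. arXiv:1810.10082.
\bibitem[Ama+21]{Ama21} S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, and J. Xu. When does preconditioning help or hurt generalization? ICLR, 2021. arXiv:2006.10732.
\bibitem[Aro+19]{Aro19} S. Arora, S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
\bibitem[BM21]{BM21} A. Bodin and N. Macris. Model, sample, and epoch-wise descents: exact solution of gradient flow in the random feature model. NeurIPS, 2021. arXiv:2110.11805.
\bibitem[BM22]{BM22} A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.
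\bibitem[HY21]{HY21} R. Heckel and F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. ICLR, 2021. Numbering follows arXiv:2007.10099.
\bibitem[Kim+26]{Kim26} J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem[NK19]{NK19} V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. NeurIPS, 2019. arXiv:1902.04742.
\bibitem[Nak+20]{Nak20} P. Nakkiran, G. Kaplun, Y. Bansal, T. Yang, B. Barak, and I. Sutskever. Deep double descent: where bigger models and more data hurt. ICLR, 2020. arXiv:1912.02292.
\bibitem[OL24]{OL24} A. Olmin and F. Lindsten. Towards understanding epoch-wise double descent in two-layer linear neural networks. arXiv:2407.09845, 2024.
\bibitem[Pez+22]{Pez22} M. Pezeshki, A. Mitra, Y. Bengio, and G. Lajoie. Multi-scale feature learning dynamics: insights for double descent. ICML, 2022. arXiv:2112.03215.
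\bibitem[SLR24]{SLR24} R. Sonthalia, J. Lok, and E. Rebrova. On regularization via early stopping for least squares regression. arXiv:2406.04425, 2024.
\bibitem[SL21]{SL21} C. Stephenson and T. Lee. When and how epochwise double descent happens. arXiv:2108.12006, 2021.
\bibitem[Ver12]{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.
\bibitem[WX20]{WX20} D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. NeurIPS, 2020.
\bibitem[Wu+25]{Wu25} J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.
\bibitem[YH22]{YH22} F. F. Yilmaz and R. Heckel. Regularization-wise double descent: why it occurs and how to eliminate it. arXiv:2206.01378, 2022.
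\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:expr}}

All of our upper bounds use the following reduction. To show $\depth(r)\le1-c$ for some $c\in[0,1]$, it suffices to show that
\begin{equation}\label{eq:reduce}
r(t+1)\ge r(t)\quad\Longrightarrow\quad r(t')\ge c\,r(t+1)\ \text{ for all }t'\ge t+1 .
\end{equation}
Indeed, suppose $t_1<t_2$ and $r(t_1)\le r(t_2)$. There is a last $t\in[t_1,t_2)$ with $r(t+1)\ge r(t)$, and it obeys $r(t+1)\ge r(t_2)$. Then~\eqref{eq:reduce} gives $r(t_3)\ge c\,r(t_2)$ for all $t_3\ge t_2$.

We prove the upper bound for general mixtures, since this form is needed later.

\begin{lemma}\label{lem:mix}
Let $k_0>0$, $\mu\ge0$ and $h\in(0,1]$, and let $\pi$ be a finite measure on $(0,h]\times[k_0,\rho^2k_0]$. Then
\[
r(t)=\int\Big[k(1-s)^{2t}+\frac{\mu}{s}\big(1-(1-s)^t\big)^2\Big]\,d\pi(s,k)
\]
satisfies~\eqref{eq:reduce} with $c=1-D(\rho,h)$.
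\end{lemma}

The choice $\pi=\sum_i\lambda_i\delta_{(\lambda_i,k_i)}$ gives $\depth(\bar r)\le D(\rho,h)$. It remains to prove the lemma and to construct matching examples.

\subsection{Proof of Lemma~\ref{lem:mix}}

If $\mu=0$, then $r(t+1)\ge r(t)$ forces $r(t)=r(t+1)=0$, and there is nothing to prove. So let $\mu>0$. After dividing $r$ by $k_0$, we may assume $k_0=1$. Write $D=D(\rho,h)$. For fixed $(s,k)$, put $m=\mu/s$, $u=(1-s)^t$, $u'=(1-s)u$, and
\[
f(v)=kv^2+m(1-v)^2,\qquad g(v)=f'(v)/2=kv-m(1-v).
\]
We claim that for all $v\in[0,u']$,
\begin{equation}\label{eq:cert}
f(u')-f(v)+\frac{b^2D}{2\mu}\big(f(u')-f(u)\big)\le Df(u').
\end{equation}
The multiplier $b^2D/(2\mu)$ does not depend on $(s,k)$. Taking $v=(1-s)^{t'}$ and integrating therefore yields
\[
r(t+1)-r(t')+\frac{b^2D}{2\mu}\big(r(t+1)-r(t)\big)\le D\,r(t+1),
\]
which implies the lemma.

To prove~\eqref{eq:cert}, note that $f(u')-f(u)=-su\,(g(u)+g(u'))$, because $f$ is quadratic. Thus the last term on the left of~\eqref{eq:cert} equals
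\[
T=-\frac{b^2D}{2m}\,u\,\big(g(u)+g(u')\big).
\]

\paragraph{Case $g(u')\le0$:}
Here $f$ is nonincreasing on $[0,u']$, so $f(u')-f(v)\le0$. Using $k\ge1$, $u\ge u'$ and $u+u'\ge(2-h)u$, we get
\[
-u\big(g(u)+g(u')\big)\le u\big(2m(1-u')-(2-h)u\big)\le\frac{m^2(1-u')^2}{2-h}.
\]
Since $b^2=2(2-h)$, it follows that $T\le Dm(1-u')^2\le Df(u')$.

\paragraph{Case $G=g(u')>0$:}
Here $f(u')-f(v)\le f(u')-\min f=G^2/(k+m)$. Moreover $u\ge u'\ge G/k$ and $g(u)\ge G$, so that $T\le-b^2DG^2/(km)$ and $f(u')\ge G^2/k$. Hence~\eqref{eq:cert} holds provided that
\[
D\ge\frac{km}{(k+m)(m+b^2)} .
\]
By the Cauchy--Schwarz inequality, $(k+m)(m+b^2)\ge m(\sqrt k+b)^2$. So the right-hand side is at most $k/(\sqrt k+b)^2$, which is at most $D$ because $k\le\rho^2$. \qed

\subsection{Matching examples}\label{app:example}

Relabel the features so that $k_1=\min_ik_i$ and $k_2=\rho^2k_1$. As $\mu$ is free, we may assume $k_1=1$. We will evaluate $\bar r$ at finitely many times only, and at those times $U_3,\ldots,U_d$ can be made arbitrarily small by taking $\lambda_3,\ldots,\lambda_d$ small. So it suffices to consider $\bar r=U_1+U_2$.

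Fix $s\in(0,h)$ and $m>\rho\sqrt{4-2s}$. For an integer $t\to\infty$, choose the noise level and the scales so that
\[
\mu=s(2-s)(1-s)^t,\qquad \lambda_1=s,\qquad\lambda_2=\mu/m .
\]
Then $t\mu\to0$, and so $(1-\lambda_2)^t\to1$. With $u=(1-s)^t$,
\begin{align*}
U_1(t+1)-U_1(t)&=-s^2(2-s)u^2+\mu su\big(2-(2-s)u\big)=\mu^2\Big(\frac1{2-s}+o(1)\Big),\\
U_2(t+1)-U_2(t)&=\mu^2\Big(-\frac{2\rho^2}{m^2}+o(1)\Big).
\end{align*}
By the choice of $m$, we have $\bar r(t+1)>\bar r(t)$ for large $t$. Also
\[
\bar r(t+1)=\mu\big(1+\rho^2/m+o(1)\big),
\]
while $\bar r(0)\ge s$, so this rise follows a first descent. Next, choose $t'>t+1$ with $(1-\lambda_2)^{t'}\to m/(m+\rho^2)$. Then
\[
\bar r(t')=\mu\big(1+\rho^2/(m+\rho^2)+o(1)\big).
\]
Finally, let $s\uparrow h$ and $m\to\rho b$. The limit of $\bar r(t')/\bar r(t+1)$ tends to
\[
\frac{1+\rho/(\rho+b)}{1+\rho/b}=\frac{b(2\rho+b)}{(\rho+b)^2}=1-D(\rho,h),
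\]
which completes the proof of Theorem~\ref{thm:expr}. \qed

\section{Proof of Theorem~\ref{thm:true}}\label{app:true}

By~\cite[Corollary~5.35]{Ver12}, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+\tau$ of $\sqrt n$ with probability at least $1-2e^{-\tau^2/2}$. For $\tau=2\sqrt d$, this gives $\|W-I\|\le6\sqrt{d/n}+9d/n\le\epsilon$. Hence $\Pr(\ev)\ge1-2e^{-2d}$.

Define
\[
\Gamma=\diag(\lambda_i),\qquad\Omega=\diag(k_i),\qquad S=\Gamma^{1/2}W\Gamma^{1/2},\qquad P_t=(I-S)^t .
\]
In the variable $\varphi=\diag(\eta)^{-1/2}\theta$, the iteration is gradient descent with unit stepsize and Hessian $S$, and the excess risk is $(\varphi-\varphi^*)^T\Gamma(\varphi-\varphi^*)$. Its average over the label noise at iteration $t$ is
\[
(\varphi^*)^TP_t\Gamma P_t\varphi^*+\mu\tr\big(\Gamma(I-P_t)^2S^\dagger\big).
\]
The law of $W$ and the event $\ev$ are invariant under conjugation by diagonal sign matrices, and these commute with $\Gamma$. Therefore $\E[P_t\Gamma P_t\mid\ev]$ is diagonal. Since $(\varphi_i^*)^2=k_i$, we obtain
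\begin{equation}\label{eq:true}
r(t)=\E\Big[\tr(\Gamma P_t\Omega P_t)+\mu\tr\big(\Gamma(I-P_t)^2S^\dagger\big)\ \Big|\ \ev\Big].
\end{equation}

If $\Gamma$ is replaced by $S$ in~\eqref{eq:true}, then Lemma~\ref{lem:mix} applies. The difficulty is to compare the one-step changes of the first term under this replacement, because $P_t\Omega P_t-P_{t+1}\Omega P_{t+1}$ need not be positive semidefinite. The next lemma does this.

\begin{lemma}\label{lem:bias}
Suppose $\|W-I\|\le\epsilon\le1/10$ and $\|S\|\le1$. For every $t\ge0$, the matrix $H=P_t\Omega P_t-P_{t+1}\Omega P_{t+1}$ obeys
\[
|\tr(\Gamma H)-\tr(SH)|\le(12\epsilon+6\rho\epsilon^2)\tr(SH).
\]
\end{lemma}

\subsection{Proof of parts i) and ii)}

Let $\xi=12\epsilon+6\rho\epsilon^2$. We may assume $\xi<1$, since otherwise i) is trivial. Define
\[
\beta(t)=\E[\tr(SP_t\Omega P_t)\mid\ev],\qquad v(t)=\mu\,\E[\tr((I-P_t)^2)\mid\ev].
\]
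On $\ev$ we have $0\prec S\preceq hI$ and $S/(1+\epsilon)\preceq\Gamma\preceq S/(1-\epsilon)$. Thus
\begin{equation}\label{eq:sandwich}
\frac{\beta+v}{1+\epsilon}\le r\le\frac{\beta+v}{1-\epsilon}.
\end{equation}

Suppose $r(t+1)\ge r(t)$. The matrix $((I-P_{t+1})^2-(I-P_t)^2)S^{-1}$ is positive semidefinite, so the second term of~\eqref{eq:true} grows by at most $(v(t+1)-v(t))/(1-\epsilon)$ in this step. By Lemma~\ref{lem:bias}, the first term falls by at least $(1-\xi)(\beta(t)-\beta(t+1))$. Consequently, with $a=(1-\epsilon)(1-\xi)$, the sequence $\tilde r=a\beta+v$ obeys $\tilde r(t+1)\ge\tilde r(t)$.

Let $(s_l,w_l)$ be the eigenpairs of $S$. The sequence $\tilde r/a$ has the form in Lemma~\ref{lem:mix}, with $\mu/a$ in place of $\mu$ and
\[
\pi=\E\Big[\sum_ls_l\,\delta_{(s_l,\,w_l^T\Omega w_l)}\ \Big|\ \ev\Big].
\]
Here $w_l^T\Omega w_l$ lies between $\min_ik_i$ and $\max_ik_i$. By the lemma and~\eqref{eq:sandwich}, for all $t'\ge t+1$,
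\[
r(t')\ge\frac{\tilde r(t')}{1+\epsilon}\ge\frac{(1-D)\,\tilde r(t+1)}{1+\epsilon}\ge(1-D)\frac{a(1-\epsilon)}{1+\epsilon}\,r(t+1).
\]
Since $a(1-\epsilon)/(1+\epsilon)\ge(1-\xi)(1-\epsilon)^3\ge1-\xi-3\epsilon$, part i) follows.

For ii), the upper bound follows from i). For the lower bound, fix an example from Appendix~\ref{app:example}, set $\sigma^2=n\mu$, and let $n\to\infty$. The scales are eventually admissible because $\max_i\lambda_i<h$. On $\ev$, the matrix $S$ converges uniformly to $\Gamma$, so $r(t)\to\bar r(t)$ for each fixed $t$. The strict increase in the example therefore persists, and the ratio that bounds its depth converges. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $a(s)=s(1-s)^t$ and $A=a(S)=P_t-P_{t+1}$. Then $P_t+P_{t+1}=(2I-S)S^{-1}A$. For every symmetric matrix $C$,
\begin{equation}\label{eq:CH}
\tr(CH)=\sum_jk_j\ip{(2I-S)S^{-1}Ae_j}{CAe_j},
\end{equation}
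where the $e_j$ are the standard basis vectors. Put
\[
J_j=\|Ae_j\|^2,\qquad J=\sum_jk_jJ_j,\qquad p_j=\lambda_j^{-1/2}\|S^{1/2}Ae_j\|,\qquad q_j=\lambda_j^{1/2}\|S^{-1/2}Ae_j\| .
\]
Taking $C=S$ in~\eqref{eq:CH} gives $\tr(SH)\ge J$. Taking $C=\Gamma-S$ and using $\|S^{-1/2}\Gamma S^{-1/2}-I\|\le\epsilon/(1-\epsilon)$ gives
\begin{equation}\label{eq:pq}
|\tr(\Gamma H)-\tr(SH)|\le\frac{2\epsilon}{1-\epsilon}\sum_jk_jp_jq_j .
\end{equation}
We now bound the smaller of $p_j$ and $q_j$, and then their difference.

\paragraph{Bound on the minimum:}
We show that $\min(p_j,q_j)^2\le5J_j$. Write $\lambda=\lambda_j$, and let $\chi$ be the spectral measure of $S$ at $e_j$, a probability measure on $(0,1]$. Then
\[
J_j=\int a^2\,d\chi,\qquad p_j^2=\int\frac s\lambda\,a^2\,d\chi,\qquad q_j^2=\int\frac\lambda s\,a^2\,d\chi .
\]
Moreover $\int(s/\lambda)\,d\chi=W_{jj}\le1+\epsilon$ and $\int(\lambda/s)\,d\chi=(W^{-1})_{jj}\le1/(1-\epsilon)$. So the nonnegative function $s/\lambda+\lambda/s-2$ has integral at most $1/4$. It is at least $1/2$ outside the interval $\mathcal I=[\lambda/2,2\lambda]\cap[0,1]$, and hence $\chi(\mathcal I)\ge1/2$. With $a_*=\min_{\mathcal I}a$, this gives $a_*^2\le2J_j$.

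The function $a$ is unimodal on $[0,1]$, so it cannot exceed $a_*$ on both sides of $\mathcal I$. If $a\le a_*$ to the left of $\mathcal I$, then splitting the integral at $\lambda/2$ gives
\[
q_j^2\le2J_j+a_*^2/(1-\epsilon)\le5J_j .
\]
Otherwise $a\le a_*$ on the (possibly empty) part of $[0,1]$ to the right of $\mathcal I$, and splitting at $2\lambda$ gives $p_j^2\le2J_j+(1+\epsilon)a_*^2\le5J_j$.

\paragraph{Bound on the difference:}
The numbers $p_j$ and $q_j$ are the norms of the $j$-th columns of $AS^{1/2}\Gamma^{-1/2}$ and $AS^{-1/2}\Gamma^{1/2}$. The difference of these matrices is $AS^{-1/2}\Gamma^{1/2}(W-I)$, and $\|S^{-1/2}\Gamma^{1/2}\|^2=\|W^{-1}\|\le1/(1-\epsilon)$. Since $\|A\|_F^2=\sum_jJ_j\le J/\min_jk_j$, we obtain
\[
\sum_jk_j(p_j-q_j)^2\le\max_jk_j\cdot\frac{\epsilon^2}{1-\epsilon}\|A\|_F^2\le\frac{\rho^2\epsilon^2}{1-\epsilon}\,J .
\]

\paragraph{Combining the bounds:}
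We have $p_jq_j\le5J_j+\sqrt{5J_j}\,|p_j-q_j|$. By the Cauchy--Schwarz inequality,
\[
\sum_jk_jp_jq_j\le\Big(5+\rho\epsilon\sqrt{5/(1-\epsilon)}\Big)J .
\]
Inserting this in~\eqref{eq:pq} and using $\epsilon\le1/10$ and $J\le\tr(SH)$ proves the lemma. \qed

\subsection{Proof of part iii)}

Let $m=d/2$. After relabeling and rescaling, $\Omega=\diag(I_m,\rho^2I_m)$. For a large integer $T$, choose the scales so that
\[
\Gamma=\Gamma_0/T,\qquad\Gamma_0=\diag(I_m,\varsigma I_m),\qquad\varsigma=\frac{m}{80n}.
\]
They are admissible for large $T$. Neither the law of $W$ nor the event $\ev$ depends on them. From $\Gamma^{1/2}P_t\Gamma^{-1/2}=(I-\Gamma W)^t$ and~\eqref{eq:true} with $\mu=0$,
\[
r(t)=\sum_jk_j\lambda_j\,\E\big[\|(I-\Gamma W)^te_j\|^2\mid\ev\big].
\]
On $\ev$ we have $\|(I-\Gamma W)e_j\|^2=1-2\lambda_jW_{jj}+O(T^{-2})$, so $r(1)<r(0)$ for large $T$. Also $r(t)\to0$ as $t\to\infty$, because $(1-\epsilon)\Gamma\preceq S\preceq I$ on $\ev$. It remains to show that $r(T)>r(0)$ for large $T$.

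Let $Z(\tau)$ consist of the last $m$ columns of $e^{-\tau\Gamma_0W}$. We have $Tr(0)=m+\rho^2\varsigma m$, and $(I-\Gamma W)^T\to e^{-\Gamma_0W}$ uniformly on $\ev$, where the exponent is the integer $T$. Dropping the first $m$ terms of $r(T)$ gives
\begin{equation}\label{eq:rise}
\liminf_{T\to\infty}T\big(r(T)-r(0)\big)\ge\rho^2\varsigma\Big(\E\big[\|Z(1)\|_F^2\mid\ev\big]-m\Big)-m .
\end{equation}

Split $Z$ and $W$ into $m\times m$ blocks. Then $Z_1(0)=0$, $Z_2(0)=I$, and
\[
\dot Z_1=-W_{11}Z_1-W_{12}Z_2,\qquad\dot Z_2=-\varsigma(W_{21}Z_1+W_{22}Z_2).
\]
On $\ev$ we have $\|W\|\le1.1$ and $\|Z(\tau)\|\le e^{1.1\tau}$. Hence $\|Z_2(\tau)-I\|\le\varsigma(e^{1.1}-1)\le2.5\varsigma$ for $\tau\le1$, and $\|Z_2(1)\|_F^2\ge m(1-5\varsigma)$. Next,
\[
Z_1(1)=-\int_0^1e^{-(1-\tau)W_{11}}W_{12}Z_2(\tau)\,d\tau,\qquad
\int_0^1e^{-(1-\tau)W_{11}}d\tau\succeq\frac{1-e^{-1.1}}{1.1}I\succeq0.6\,I .
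\]
It follows that $\|Z_1(1)\|_F\ge(0.6-2.5\varsigma)\|W_{12}\|_F\ge\|W_{12}\|_F/2$.

An off-diagonal entry $w$ of $W$ has $\E w^2=1/n$ and $\E w^4=3(n+2)/n^3\le4/n^2$. Since $\Pr(\ev^c)\le2e^{-4}<1/16$, the Cauchy--Schwarz inequality gives $\E[w^2\mathbf 1_{\ev^c}]\le1/(2n)$. Thus $\E[w^2\mid\ev]\ge1/(2n)$ and $\E[\|W_{12}\|_F^2\mid\ev]\ge m^2/(2n)$. The right-hand side of~\eqref{eq:rise} is therefore at least
\[
\rho^2\varsigma m\Big(\frac m{8n}-5\varsigma\Big)-m=m\Big(\frac{\rho^2m^2}{1280\,n^2}-1\Big).
\]
This is positive, because $n\le\rho d/72$ means $\rho m\ge36n$. \qed

\section{Proof of Proposition~\ref{prop:matched}}

The event in the proposition is $\{\|S\|\le h\}$. It has positive probability and is invariant under sign changes of the features, so~\eqref{eq:true} holds with this event in place of $\ev$. Since $\rho=1$, we have $\Omega=kI$ for some $k>0$. In terms of the eigenpairs $(s_l,w_l)$ of $S$, the expression inside the expectation is
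\[
\sum_{l:\,s_l=0}k\,w_l^T\Gamma w_l+\sum_{l:\,s_l>0}w_l^T\Gamma w_l\Big[k(1-s_l)^{2t}+\frac\mu{s_l}\big(1-(1-s_l)^t\big)^2\Big].
\]
Its conditional expectation is a nonnegative constant plus a mixture as in Lemma~\ref{lem:mix} with $\rho=1$. \qed

\section{Proof of Theorem~\ref{thm:net}}

As before $b^2=4-2h$, so that $\gamma^2=1+1/b^2$ and $3.9\le b^2\le4$.

\subsection{Proof of part i)}

We verify~\eqref{eq:reduce} with constant $1/\gamma$. Suppose that $\Phi(B,V)$ does not decrease from $t$ to $t+1$. Both $B(t+1)$ and $V(t+1)$ are positive. A subgradient of $\Phi$ at this point gives a linear function $c_1B+c_2V\le\Phi(B,V)$ with $c_1,c_2\ge0$ and with equality at time $t+1$. This linear function does not decrease from $t$ to $t+1$ either, and it suffices to prove the conclusion for it. If $c_1=0$, the conclusion holds because $V$ is increasing. If $c_1>0$, then $c_2>0$, because $B$ is strictly decreasing.

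Put $s_i=\eta\sigma_i^2\in(0,h]$ and $\alpha_i=|\ip{u_i}{\mathbf y}|/\sqrt{ns_i}$. Define nonnegative vectors $\vartheta(t)$ and $\mathbf r(t)$ by
\[
\vartheta_i(t)=\alpha_i\big(1-(1-s_i)^t\big),\qquad \mathbf r_i(t)=\sqrt{s_i}\,\big(\alpha_i-\vartheta_i(t)\big).
\]
Then $B=\|\mathbf r\|$ and $V=\sqrt\eta\,\|\vartheta\|$. So we may consider $F=\|\mathbf r\|+c\|\vartheta\|$ for some $c>0$, and assume $F(t+1)\ge F(t)$. Set
\[
B'=B(t+1),\qquad N=\|\vartheta(t+1)\|,\qquad v=\frac{\vartheta(t+1)}N,\qquad w=\frac{\vartheta(t+1)-\vartheta(t)}{cB'},
\]
and
\[
z_i=(1-s_i)w_i=\frac{\sqrt{s_i}\,\mathbf r_i(t+1)}{cB'},\qquad p_i=\max(z_i-v_i/2,\,0).
\]
The vector $-cz$ is the gradient of the training error $\|\mathbf r\|$ with respect to $\vartheta$ at time $t+1$. By definition, $\sum_iz_i^2/s_i=1/c^2$.

\paragraph{An increase bounds the gradient:}
We first show that
\begin{equation}\label{eq:grad}
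\sum_i(1-\tfrac34s_i)\,p_i^2\le1/b^2 .
\end{equation}
This is clear if $\|p\|\le1/2$, so suppose $\|p\|>1/2$. Let $Y=\ip vw$. From $F(t+1)\ge F(t)$ and $\|\vartheta(t)\|\ge\ip v{\vartheta(t)}$, we get $B(t)\le B'(1+c^2Y)$. On the other hand, $B(t)^2-B'^2=c^2B'^2\sum_i(2-s_i)w_i^2$. Therefore
\[
\sum_i(2-s_i)w_i^2\le2Y+c^2Y^2 .
\]
Completing the squares and using $\sum_iv_i^2/(2-s_i)\le2/b^2$ gives
\[
\sum_i(2-s_i)\Big(w_i-\frac{v_i}{2-s_i}\Big)^2\le\frac2{b^2}+c^2Y^2 .
\]
If $p_i>0$, then $w_i-v_i/(2-s_i)\ge p_i/(1-s_i)$. Since $(2-s)/(1-s)^2\ge2+3s$ on $[0,1)$, we obtain
\begin{equation}\label{eq:grad2}
\sum_i(2+3s_i)p_i^2\le\frac2{b^2}+c^2Y^2 .
\end{equation}
To bound the last term, use $\|p\|>1/2$ to get
\[
(1-h)Y\le\ip vz\le\tfrac12+\ip vp\le2\|p\|^2+\ip vp=2\ip zp .
\]
By the Cauchy--Schwarz inequality, $\ip zp^2\le c^{-2}\sum_is_ip_i^2$. Hence
\[
c^2Y^2\le\frac4{(1-h)^2}\sum_is_ip_i^2\le\frac92\sum_is_ip_i^2,
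\]
where we used $h\le1/20$. Substituting this in~\eqref{eq:grad2} proves~\eqref{eq:grad}.

\paragraph{Bound on the later decrease:}
Fix $t'\ge t+1$ and put
\[
\Delta=\vartheta(t')-\vartheta(t+1),\qquad a=\ip v\Delta,\qquad L^2=\sum_i\frac{\Delta_i^2}{1-\frac34s_i}.
\]
The entries of $\Delta$ are nonnegative, and $0\le a\le L$. By convexity of the training error, the inequality $z_i\le v_i/2+p_i$, and~\eqref{eq:grad},
\begin{equation}\label{eq:Bdrop}
B'-B(t')\le c\ip z\Delta\le c\,(a/2+L/b).
\end{equation}
Since $\vartheta_i(t+1)\ge s_i\alpha_i$ and $\Delta_i\le(1-s_i)\alpha_i$, we also have
\[
L^2-\|\Delta\|^2\le\frac34\sum_i\frac{s_i\Delta_i^2}{1-s_i}\le\frac34\ip{\vartheta(t+1)}\Delta=\frac34aN .
\]
Consequently,
\begin{equation}\label{eq:Vgrow}
\|\vartheta(t')\|^2=N^2+2aN+\|\Delta\|^2\ge N^2+\tfrac54aN+L^2 .
\end{equation}
Now consider the identity
\[
\gamma^2\Big(N^2+\frac54aN+L^2\Big)-\Big(N+\frac a2+\frac Lb\Big)^2
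=\Big(\frac Nb-L\Big)^2+\Big(\frac14+\frac5{4b^2}\Big)aN-\frac{aL}b-\frac{a^2}4 .
\]
The right-hand side is concave in $a$ and nonnegative at $a=0$. At $a=L>0$, write $x=N/(bL)$ and use $\frac b4+\frac5{4b}\ge\frac{\sqrt5}2>1.1$. The right-hand side is then at least
\[
L^2\big((x-1)^2+1.1x-1/b-1/4\big)\ge L^2(0.7975-0.51-0.25)>0 .
\]
So it is nonnegative for all $a\in[0,L]$. Together with~\eqref{eq:Bdrop} and~\eqref{eq:Vgrow}, this yields
\[
F(t+1)=B'+cN\le B(t')+c\,(N+a/2+L/b)\le B(t')+\gamma c\|\vartheta(t')\|\le\gamma F(t'),
\]
as required. \qed

\subsection{Proof of part ii)}

We first use orthonormal inputs, and pass to iid inputs at the end. Fix $h_0\in(0,h)$ and $0<\lambda<1/(4-2h_0)$. Let $\nu=1/n$, and define $\omega>0$ by
\[
\frac{\nu^2}2+\omega^2\Big(\frac12-\frac1{2\pi}\Big)=\lambda .
\]
For orthonormal inputs, $\Sigma=\lambda I+\frac{\omega^2}{2\pi}\mathbf 1\mathbf 1^T$. It has eigenvalue $\Lambda=\lambda+n\omega^2/(2\pi)$ on the constant vector and eigenvalue $\lambda$ on its orthogonal complement. Since $\lambda<1/3.9$, we have $\omega<0.87$, so both conditions on $\nu,\omega$ hold strictly for large $n$.

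Let the labels be $y_i=\frac12+\frac{\lambda}{2\sqrt\Lambda}\xi_i$, with iid uniform signs $\xi_i$. Let $\bar y$ and $E$ be their empirical mean and variance, and put $q^2=\bar y^2/(\Lambda E)$ with $q>0$. As $n\to\infty$, we have $\Lambda\to\infty$ and $q\to1/\lambda$ in probability. All limits below are in probability. With $\eta=s/\Lambda$, equation~\eqref{eq:BV} becomes
\begin{align*}
B(t)^2/E&=q^2\Lambda(1-s)^{2t}+(1-s\lambda/\Lambda)^{2t},\\
V(t)^2/E&=q^2\big(1-(1-s)^t\big)^2+\lambda^{-1}\big(1-(1-s\lambda/\Lambda)^t\big)^2 .
\end{align*}

Let $u=\lambda/((2-h_0)\Lambda)$, let $t$ be the smallest integer with $(1-h_0)^t\le u$, and choose $s\le h_0$ so that $(1-s)^t=u$. Then $t=O(\log\Lambda)$ and $s\to h_0$. At both times $t$ and $t+1$ we have $B/\sqrt E\to1$ and $V/\sqrt E\to1/\lambda$. The increments of the squares are
\begin{align*}
\frac{B(t+1)^2-B(t)^2}E&=-\frac{h_0}\Lambda\Big(\frac1{2-h_0}+2\lambda+o(1)\Big),\\
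\frac{V(t+1)^2-V(t)^2}E&=\frac{h_0}\Lambda\Big(\frac2{\lambda(2-h_0)}+o(1)\Big).
\end{align*}
Dividing the first by $2+o(1)$ and the second by $2/\lambda+o(1)$, we find that $F=B+V$ obeys
\[
\frac{F(t+1)-F(t)}{\sqrt E}=\frac{h_0}\Lambda\Big(\frac1{4-2h_0}-\lambda+o(1)\Big).
\]
This is positive with probability tending to one. The rise follows a first descent, because $F(0)/\sqrt E\to\infty$. At the later time $t'=\lceil\Lambda^2\rceil$,
\[
\frac{F(t')}{F(t+1)}\to\frac{\sqrt{\lambda^{-2}+\lambda^{-1}}}{1+\lambda^{-1}}=\frac1{\sqrt{1+\lambda}} .
\]
This limit is arbitrarily close to $1/\gamma$ when $h_0$ is close to $h$ and $\lambda$ is close to $1/(4-2h_0)$.

Finally, fix such $h_0$ and $\lambda$ and a sufficiently large $n$. Draw the inputs iid from the unit sphere in $\R^d$, independently of the labels. As $d\to\infty$, their Gram matrix $\Sigma$ converges in probability to the one above. There are finitely many possible label vectors, and for each of them $F(t)$, $F(t+1)$ and $F(t')$ are continuous in $\Sigma$. Hence, for large $d$, the strict rise, the later fall, the inequality $\eta\|\Sigma\|\le h$ and the conditions on $\nu,\omega$ hold together with probability at least $1-\zeta$. \qed

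\end{document}
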